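\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fh}{\widehat f}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bfseries When Repetition Starts to Hurt:\\
A Short Proof of the Local Repetition Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian predictor that treats repeated measurements as IID rows can get
worse as measurements are added, but at what count does this begin?
\citet{liu2026} answered this question for small noise and weakly informative
inputs: with $r$ readings per site, a gain proportional to $1-1/r$ competes with
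a cost proportional to $(r-1)^2$. We give a shorter, self-contained proof. Both
terms are read from one first-order expansion of the posterior mean, and the
expansion follows from continuity of translation in $L^1$. The argument needs no
score identity, no Fisher information and no regularity that is uniform in the
strength of the input evidence. It therefore proves the full statement under
weaker hypotheses. It also covers non-Gaussian readings, where the variance of
the Pitman estimator takes the place of $1/r$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Measuring the same input again cannot raise the Bayes risk of a predictor that
knows how its data were collected. Prior-data fitted networks, however, learn to
imitate Bayesian prediction for tables with independent and identically
distributed (IID) rows \citep{muller2022}. If each input, or \emph{site}, has
$r$ recorded responses, or \emph{readings}, that rule raises the likelihood of
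the sites to the power $r$. \citet{liu2026} observed that repeated readings can
degrade tabular foundation models, and proved that this overcounting can cause
harm even when inference is exact.

The central quantitative result of that paper, and our subject, is its theorem
on \emph{local repetition thresholds} (Proposition~3 and Appendix~B.3 there). It
expands the change in risk at small noise and locates the counts at which
repetition stops helping. The paper's invariance results for conventional
learners and attention networks are separate statements, each proved by a
cancellation and an induction, and we do not revisit them.

The only proof of the thresholds that we know is the original one, which has
three parts. A bound on the measurement gain combines Gaussian score identities,
the decrease of Fisher information under convolution, two second-order Taylor
expansions and a mixture over the unknown variance. This bound is applied
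conditionally on the input evidence, so its constants must be controlled
uniformly as that evidence weakens. The mismatch cost is then bounded by
differentiating a tilted posterior twice. Finally, a Lipschitz approximation
identifies the limit of a posterior covariance. Since the resulting formula is
so simple, we ask:
\begin{center}
\begin{tcolorbox}[colframe=black!50!white,colback=gray!5!white,
boxrule=0.5mm,arc=5pt,width=0.85\textwidth]
\centering
\textit{Can the gain and the cost both be read from a single first-order
description of the predictor?}
\end{tcolorbox}
\end{center}

We first state the model and the thresholds (Sections~\ref{sec:setup}
and~\ref{sec:thresholds}). We then give such a description
(Section~\ref{sec:mechanism}). After the within-site residuals are rescaled,
conditioning on the readings becomes a family of orthogonal projections that is
continuous at zero noise. This one fact replaces both the gain bound and the
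covariance argument. The complete proof is in Appendix~\ref{app:proofs}, and
Section~\ref{sec:extensions} records what else it yields.

The ingredients have precedents. \citet{bryc1992} proved that conditional
expectation is stable under a small independent perturbation of an absolutely
continuous conditioning variable. Our Lemma~\ref{lem:stable} is their statement
with side information added, and we prove it from first principles.
\citet{wu2011} showed that absolute continuity of the prior determines the
leading small-noise mean squared error, and \citet{barletta2025} obtained
pointwise limits of the normalized error. That posterior means respond to a
perturbation through a covariance is standard
\citep{gustafson1996,giordano2018}, and \citet{liu2026} use it too. The closing
orthogonality step and threshold algebra are also theirs. Our contribution is
the reduction of their theorem to the stability lemma.

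\section{Setup and Regularity Conditions}
\label{sec:setup}

\textbf{Task, readings and cue.}
A task is a random element $(\cX,T,G,H)$ with a fixed law. Here $\cX$ is
observed information about the sites and the query, $T\in\mathbb R^m$ lists the
function values at the $m$ sites, $G$ is the value to be predicted, and $H$ is a
latent feature on which the inputs carry evidence. The real variables $G$ and
$H$ are bounded. Let $N_0$ and the $\epsilon_{ij}$ be standard Gaussian, and let
$Z>0$ have a fixed law with $\E Z<\infty$. These variables and the task are
mutually independent. Fix $\lambda\in\mathbb R$, and for $\nu>0$ put
$\sigma=\sqrt\nu$ and $t=\lambda\sigma$. The readings and the input \emph{cue}
are
\[
Y_{ij}=T_i+\sigma e_{ij},\quad e_{ij}=\sqrt Z\,\epsilon_{ij},
\qquad\qquad V=tH+N_0 .
\]
The data at count $r$ are $D_r=(\cX,V,(Y_{ij})_{i\le m,\,j\le r})$; the variance
factor $Z$ is not observed. We write
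$\xi_r=r^{-1}\sum_{j\le r}e_{\cdot j}\in\mathbb R^m$, so the vector of site
means is $T+\sigma\xi_r$.

\textbf{Two predictors in one family.}
Let $\mu_r$ be the conditional law of $(G,H)$ given $\cX$ and the first $r$
readings at each site. Counting the cue $b$ times gives the posterior mean
\begin{equation}
\label{eq:family}
\fh_{b,r}=\frac{\int\gamma\,w_b(h)\,\mu_r(d\gamma,dh)}
{\int w_b(h)\,\mu_r(d\gamma,dh)},
\qquad w_b(h)=\exp\{b(tVh-t^2h^2/2)\}.
\end{equation}
This is the family of \citet[Appendix~B.3]{liu2026}, who write the likelihood of
the readings through its sufficient statistics. By Bayes' rule, the correct
predictor is $\fh_{\mathrm{rep},r}=\fh_{1,r}=\E[G\mid D_r]$. The IID rule is
$\fh_{\mathrm{IID},r}=\fh_{r,r}$. The risk of a predictor $a$ is
$R(a)=\E(a-G)^2$.

\textbf{Conditions on the task law.}
Suppressing dependence on $\cX$, define
\[
g(T)=\E[G\mid T,\cX],\qquad c=\Cov(G,H\mid T,\cX),\qquad C_0^2=\E c^2 .
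\]
Versions are taken jointly measurable, with $g$ defined on all of $\mathbb R^m$.
For random variables, $o(\sigma)$ denotes a term whose $L^2$ norm is $o(\sigma)$
as $\sigma\downarrow0$. We assume the following.
\begin{enumerate}
\item[(A)] Given $\cX$, the vector $T$ has a Lebesgue density
$p(\cdot\mid\cX)$.
\item[(B)] The gradient $\nabla g(T)$ exists almost surely,
$K_0=\E\|\nabla g(T)\|^2$ is finite, and for each $r$,
\[
g(T+\sigma\xi_r)=g(T)+\sigma\nabla g(T)^\top\xi_r+o(\sigma).
\]
\end{enumerate}

\textbf{The original hypotheses imply (A) and (B).}
\citet{liu2026} assume $\E Z^2<\infty$ and impose conditions on the task law
given $(V,\cX)$ for all $|t|\le t_0$. We use only $t=0$, where $V$ is
independent of the task. Their conditions then include a density for $T$ given
$\cX$, which is (A). They also provide a $C^2$ version of $g$ whose Hessian has
operator norm at most $H_{2,0}$, a quantity independent of the reading errors
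with $\E H_{2,0}^2<\infty$. Their coefficient $K_0$ is the same finite number as
ours. By Taylor's theorem the remainder in (B) is at most
$\tfrac12\sigma^2H_{2,0}\|\xi_r\|^2$ in absolute value, and this has $L^2$ norm
$O(\sigma^2)$. Their remaining hypotheses are not needed.

\section{When Repetition Starts to Hurt}
\label{sec:thresholds}

The following is Proposition~3 of \citet{liu2026}, with (A) and (B) in place of
its regularity conditions.

\begin{theorem}[Local repetition thresholds]
\label{thm:main}
Assume \textup{(A)} and \textup{(B)}, and set $c_{\mathrm{gain}}=\E[Z]K_0$ and
$c_{\mathrm{cost}}=\lambda^2C_0^2$. As $\nu\downarrow0$, simultaneously for $r$
in any fixed finite set of counts,
\begin{equation}
\label{eq:main}
R(\fh_{\mathrm{IID},r})-R(\fh_{\mathrm{IID},1})
=\nu\{c_{\mathrm{cost}}(r-1)^2-c_{\mathrm{gain}}(1-1/r)\}+o(\nu).
\end{equation}
Suppose that both coefficients are positive, and let
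$\eta=c_{\mathrm{gain}}/c_{\mathrm{cost}}$. For counts in this set and all small
enough $\nu$, the IID rule satisfies the following.
\begin{enumerate}
\item[\textup{(i)}] Its risk at count $r\ge2$ is below its risk at count one if
$r(r-1)<\eta$, and above it if $r(r-1)>\eta$.
\item[\textup{(ii)}] Its risk at count $r+1$ is below its risk at count $r$ if
$r(r+1)(2r-1)<\eta$, and above it if $r(r+1)(2r-1)>\eta$.
\end{enumerate}
\end{theorem}

As in the original, nothing is claimed in the cases of equality. The next
section states the two facts behind the theorem, and
Appendix~\ref{app:proofs} proves all three results.

\section{A First-Order Mechanism for Gain and Cost}
\label{sec:mechanism}

\textbf{Conditioning is continuous at zero noise.}
Fix $r$, and let $Q=(e_{ij}-\xi_{r,i})_{i\le m,\,j\le r}$ be the within-site
residuals divided by $\sigma$. For $\sigma\ge0$ put
\[
\cI_\sigma=(\cX,\,Q,\,T+\sigma\xi_r),\qquad P_\sigma=\E[\,\cdot\mid\cI_\sigma].
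\]
For $\sigma>0$, knowing $\cI_\sigma$ is equivalent to knowing $\cX$ and the
readings. In these coordinates $\sigma$ acts only by translating $T$, and a
small translation changes a density little in $L^1$.

\begin{lemma}[Stability of conditioning]
\label{lem:stable}
Under \textup{(A)}, $P_\sigma U\to P_0U$ in $L^2$ as $\sigma\downarrow0$, for
every $U\in L^2$.
\end{lemma}

\textbf{One expansion describes both predictors.}
Applied to $\nabla g(T)^\top\xi_r$, the lemma shows that the posterior mean
without the cue is, to first order, $g$ evaluated at the site means. Applied to
$G$, $H$ and $GH$, it shows that the posterior covariance through which the cue
acts tends to $c$.

\begin{proposition}[First-order posterior mean]
\label{prop:expansion}
Under \textup{(A)} and \textup{(B)}, for fixed $b$ and $r$,
\begin{equation}
\label{eq:expansion}
\fh_{b,r}=g(T)
+\sigma\underbrace{\nabla g(T)^\top\xi_r}_{\text{reading noise}}
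+\sigma\underbrace{b\lambda cN_0}_{\text{cue noise}}
+o(\sigma).
\end{equation}
\end{proposition}

The count $r$ and the exponent $b$ appear in different terms. Changing the count
from $1$ to $r$ averages the reading noise and produces the gain. Changing the
exponent from $1$ to $r$ adds $\sigma(r-1)\lambda cN_0$ and produces the cost.
The mean squares of these two changes are the two terms of \eqref{eq:main}.

\section{Extensions and Their Limits}
\label{sec:extensions}

\textbf{Rough priors and targets are allowed.}
Assume (A), and let $g$ be Lipschitz with a constant $L(\cX)\in L^2$. By
Rademacher's theorem, $g$ is almost surely differentiable at $T$. The remainder
in (B), divided by $\sigma$, then tends to zero almost surely and is bounded by
$2L\|\xi_r\|\in L^2$, so (B) holds. Theorem~\ref{thm:main} thus covers site
values that are uniform on a cube, targets with kinks, and variance priors with
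$\E Z^2=\infty$.

\textbf{Non-Gaussian readings change only the gain.}
The proof uses Gaussian readings once, to obtain $\E[\xi_r\mid Q]=0$. In general
$\xi_r-\E[\xi_r\mid Q]$ is the error of the location estimator of
\citet{pitman1939}.

\begin{proposition}[General reading noise]
\label{prop:pitman}
Let the $e_{ij}$ instead be IID with mean zero and variance one, independent of
the task and $N_0$, and define $\mu_r$ using this noise law. Let $\rho_r$ be the
variance of one coordinate of $\xi_r-\E[\xi_r\mid Q]$. Under \textup{(A)} and
\textup{(B)}, for each fixed $r$,
\[
R(\fh_{\mathrm{IID},r})-R(\fh_{\mathrm{IID},1})
=\nu\{\lambda^2C_0^2(r-1)^2-K_0(1-\rho_r)\}+o(\nu).
\]
\end{proposition}

The proof is in Appendix~\ref{app:pitman}. For uniform errors the Pitman
estimator is the midrange, and $\rho_r=6/\{(r+1)(r+2)\}$.

\textbf{The density condition cannot simply be dropped.}
Take $m=1$, trivial $\cX$, $Z=1$ and $H=0$, and let $G=T$ be a fair random sign.
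Condition (B) holds with $g(y)=y$ and $K_0=1$. Here the IID rule is the Bayes
rule, so its risk is at most that of the sign of the first reading. That risk is
$4\Pr(\epsilon_{11}>1/\sigma)=o(\nu)$, and hence \eqref{eq:main} fails for every
$r\ge2$.

\section{Discussion}
\label{sec:discussion}

\textbf{Interpretation.}
At small noise, any prior density for the site values is nearly flat on the
scale of the reading errors. Its shape therefore has no first-order shrinkage
effect, which explains why no Fisher information is needed. The thresholds
compare two uncorrelated errors: reading noise, which repetition averages, and
cue noise, which the IID rule multiplies.

\textbf{Scope.}
The longer argument of \citet{liu2026} also gives explicit bounds at positive
$\nu$, which they use to certify signs numerically. Those bounds are additional
to the threshold statement, and our argument does not recover them. Both proofs
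keep the counts fixed, and both concern exact Bayesian predictors rather than
trained networks.

\textbf{Future directions.}
The proof of Lemma~\ref{lem:stable} is controlled by an $L^1$ modulus of
continuity. Tracking that modulus could give rates for rough priors and indicate
how fast $r$ may grow as $\nu$ decreases.

\begin{thebibliography}{9}

\bibitem[Barletta et~al.(2025)]{barletta2025}
Barletta, L., Dytso, A., and Shamai, S. (2025).
Estimation error: Distribution and pointwise limits. arXiv:2501.11109.

\bibitem[Bryc and Smolenski(1992)]{bryc1992}
Bryc, W. and Smolenski, W. (1992).
On the stability problem for conditional expectation.
\emph{Statistics \& Probability Letters}, 15:41--46.

\bibitem[Giordano et~al.(2018)]{giordano2018}
Giordano, R., Broderick, T., and Jordan, M.~I. (2018).
Covariances, robustness, and variational Bayes.
\emph{Journal of Machine Learning Research}, 19(51):1--49.

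\bibitem[Gustafson(1996)]{gustafson1996}
Gustafson, P. (1996).
Local sensitivity of posterior expectations.
\emph{The Annals of Statistics}, 24(1):174--195.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, Y., Deng, R., Chakraborty, B., Zhang, Q., and Tan, Y.~S. (2026).
When repeated measurements hurt tabular foundation models. arXiv:2610.16801.

\bibitem[M\"uller et~al.(2022)]{muller2022}
M\"uller, S., Hollmann, N., Pineda Arango, S., Grabocka, J., and Hutter, F.
(2022). Transformers can do Bayesian inference.
In \emph{International Conference on Learning Representations}.

\bibitem[Pitman(1939)]{pitman1939}
Pitman, E.~J.~G. (1939).
The estimation of the location and scale parameters of a continuous population
of any given form. \emph{Biometrika}, 30:391--421.

\bibitem[Wu and Verd\'u(2011)]{wu2011}
Wu, Y. and Verd\'u, S. (2011).
MMSE dimension.
\emph{IEEE Transactions on Information Theory}, 57(8):4857--4879.

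\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

In the first two subsections $r$ is fixed, $e=(e_{ij})_{i\le m,\,j\le r}$ and
$\xi=\xi_r$.

\subsection{Stability of conditioning}
\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Suppose first that $|U|\le1$. Write $\E[U\mid\cX,T,e]=u(\cX,T,e)$ with
$|u|\le1$, and put $q(y)=u(\cX,y,e)\,p(y\mid\cX)$. For any measurable $\varphi$
with $|\varphi|\le1$, integrating over $T$ and translating gives
\[
\E[U\varphi(\cI_\sigma)]=\E\int q(y-\sigma\xi)\,\varphi(\cX,Q,y)\,dy .
\]
This differs from its value at $\sigma=0$ by at most
$\E\int|q(y-\sigma\xi)-q(y)|\,dy$. The inner integral is at most $2$ and tends
to zero by continuity of translation in $L^1(\mathbb R^m)$. Hence
$\E[U\varphi(\cI_\sigma)]\to\E[U\varphi(\cI_0)]$ uniformly in $\varphi$. The same
holds with $(1,\varphi^2)$ in place of $(U,\varphi)$. Completing the square
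shows that
\[
\|P_\sigma U\|_2^2
=\max_{|\varphi|\le1}\E\{2U\varphi(\cI_\sigma)-\varphi(\cI_\sigma)^2\},
\]
so $\|P_\sigma U\|_2\to\|P_0U\|_2$. This extends to every $U\in L^2$, because
bounded variables are dense and each $P_\sigma$ is a linear contraction.

Apply the convergence of norms to $U-P_0U$ and to $P_0U$. It gives
\[
\|P_\sigma U-P_\sigma P_0U\|_2\to0,\qquad
\|P_\sigma P_0U-P_0U\|_2^2=\|P_0U\|_2^2-\|P_\sigma P_0U\|_2^2\to0,
\]
and the triangle inequality completes the proof.
\end{proof}

\subsection{First-order posterior mean}
\label{app:expansion}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
\emph{The readings.} Put $\ell=\nabla g(T)^\top\xi\in L^2$. Since $e$ is
independent of the task, $P_\sigma G=P_\sigma g(T)$. By (B),
$g(T)=g(T+\sigma\xi)-\sigma\ell+o(\sigma)$, and $g(T+\sigma\xi)$ is a function of
$\cI_\sigma$. Therefore
\begin{equation}
\label{eq:readings}
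P_\sigma G=g(T+\sigma\xi)-\sigma P_\sigma\ell+o(\sigma)
=g(T)+\sigma(\ell-P_0\ell)+o(\sigma),
\end{equation}
where the last step uses (B) and Lemma~\ref{lem:stable}. Given $Z$, the Gaussian
mean $\xi$ is centered and independent of the residuals $Q$. Thus
$P_0\ell=\nabla g(T)^\top\E[\xi\mid Q]=0$.

\emph{The cue.} In this step, $O(\cdot)$ bounds hold pathwise with deterministic
constants, uniformly in $\sigma\le1$ and $|h|\le\|H\|_\infty$. Since
$V=N_0+O(\sigma)$, we have $\log w_b(h)=\sigma b\lambda N_0h+O(\sigma^2)$. Using
$|\exp(x)-1-x|\le x^2\exp|x|$, and putting $\Lambda=\exp(C|N_0|)$ for a large
enough constant $C$, we obtain
\[
w_b(h)=1+\sigma b\lambda N_0h+O(\sigma^2\Lambda),\qquad
1/w_b(h)=1+O(\sigma\Lambda).
\]
The second bound also holds for $1/\int w_b\,d\mu_r$, since an average lies
between the extreme values. Under $\mu_r$, the first coordinate has mean
$P_\sigma G$, and the two coordinates have covariance
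$c_\sigma=P_\sigma(GH)-(P_\sigma G)(P_\sigma H)$. So \eqref{eq:family} gives
\begin{equation}
\label{eq:cue}
\fh_{b,r}-P_\sigma G
=\frac{\int(\gamma-P_\sigma G)\,w_b(h)\,\mu_r(d\gamma,dh)}
{\int w_b(h)\,\mu_r(d\gamma,dh)}
=\sigma b\lambda c_\sigma N_0+O(\sigma^2\Lambda^2).
\end{equation}
The remainder is $o(\sigma)$ in $L^2$, because $\Lambda$ has finite moments of
all orders. Since $Q$ is independent of the task, Lemma~\ref{lem:stable} applied
to the bounded variables $G$, $H$ and $GH$ gives $c_\sigma\to c$ in $L^2$. As
$N_0$ is independent of the task and $e$, we have
$\|(c_\sigma-c)N_0\|_2=\|c_\sigma-c\|_2\to0$. Adding \eqref{eq:readings} and
\eqref{eq:cue} proves \eqref{eq:expansion}.
\end{proof}

\subsection{Repetition thresholds}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $\fh_{r,r}$ and $\fh_{1,1}$ are bounded functions of $D_r$, and
$G-\fh_{1,r}$ is orthogonal to every such function. Pythagoras' theorem and
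Proposition~\ref{prop:expansion} give
\begin{align*}
R(\fh_{r,r})-R(\fh_{1,1})
&=\|\fh_{r,r}-\fh_{1,r}\|_2^2-\|\fh_{1,1}-\fh_{1,r}\|_2^2\\
&=\nu\|(r-1)\lambda cN_0\|_2^2
-\nu\|\nabla g(T)^\top(\xi_1-\xi_r)\|_2^2+o(\nu).
\end{align*}
The variables $N_0$ and $\xi_1-\xi_r$ are centered and independent of the task.
The first has variance one, and the second has covariance $\E[Z](1-1/r)I_m$.
This proves \eqref{eq:main}.

Let $\Delta(r)$ be the expression in braces in \eqref{eq:main}. When both
coefficients are positive,
\[
\Delta(r)=c_{\mathrm{cost}}\frac{r-1}{r}\{r(r-1)-\eta\},\qquad
\Delta(r+1)-\Delta(r)=c_{\mathrm{cost}}\frac{r(r+1)(2r-1)-\eta}{r(r+1)}.
\]
There are finitely many comparisons, so for small $\nu$ every nonzero leading
term determines its sign. This proves (i) and (ii).
\end{proof}

\section{Proof for general reading noise}
\label{app:pitman}

\begin{proof}[Proof of Proposition~\ref{prop:pitman}]
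Write $Q_r$ for the residual array at count $r$, and put
$\zeta_r=\xi_r-\E[\xi_r\mid Q_r]$. Lemma~\ref{lem:stable} and
Equations~\eqref{eq:readings} and~\eqref{eq:cue} use only that $e$ is
square-integrable and independent of the task and $N_0$. Hence
\eqref{eq:expansion} holds with $\zeta_r$ in place of $\xi_r$.

Since $Q_1=0$, we have $\zeta_1=\xi_1$. The difference
$\zeta_1-\zeta_r=(\xi_1-\xi_r)+\E[\xi_r\mid Q_r]$ is a function of $Q_r$, so it
is orthogonal to $\zeta_r$. Each of its coordinates therefore has variance
$1-\rho_r$. The coordinates are centered, and they are independent because
coordinate $i$ depends only on the errors at site $i$. The calculation in
Appendix~\ref{app:main} now applies with covariance $(1-\rho_r)I_m$.
\end{proof}

\end{document}
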